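# A Short Analysis of Policy Learning through Imitation and Reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

LOKI (Cheng et al., 2018) imitates an expert for a random number of iterations and then follows policy gradients. Its guarantee says that, up to an explicit error, this is as good as starting from the expert. We give a short, self-contained proof with smaller constants. One fixed policy attains the approximation error of the policy class in every round, so no regret against a policy chosen in hindsight is needed. The random switching time is then handled by monotonicity of its weights, in place of estimates for ratios of power sums. We also state a condition on the regularizers that the original proof uses tacitly, and show by example that the guarantee is false without it.

## 1 INTRODUCTION

Reinforcement learning (RL) can improve a policy from cost signals alone, but it often needs a great deal of interaction. Imitation learning (IL) learns faster by querying an expert (Ross et al., 2011), at the price of inheriting the expert's shortcomings.

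Cheng et al. (2018) combine the two in LOKI, which switches from IL to RL at a random time $K$. Their Theorem 1 bounds the expected cost at the switch, and their Theorem 2 carries this bound through the RL phase. The proof uses a weighted regret lemma, several chains of power-sum estimates, and Legendre duality for the prox-map.

In this paper, we prove both theorems more directly. The only optimization tool is the first-order condition for a minimum over a convex set. It produces a single comparison policy for all rounds, and one inequality for each kind of update. Summing the imitation inequality leaves two quantities: the relative weight of the rounds before switching is allowed, and $\mathbb E[1/K]$. The first is bounded by shifting an index, and the second by comparing a weighted average with a plain one. For weight exponent $d\ge1$, this replaces the original constant $\frac{8d}{3}e^{d/N_M}$ by $d+1$.

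## 2 PROBLEM DEFINITION

Consider a Markov decision process with cost $c$ and discount factor $\gamma\in[0,1)$. The learner seeks a policy in a class $\Pi$ with small
$$J(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^t c(s_t,a_t)\Big].$$
Write $V_\pi$ and $A_\pi$ for the value and advantage functions of $\pi$, and $d_\pi$ for its normalized discounted state distribution. Policies are identified with their parameters $\theta$, which range over a closed convex set $\Theta$ in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. As usual, expectations are assumed to exist and discounted sums to converge absolutely.

Let $\pi^*$ be the expert. A surrogate cost $\tilde c$ and a constant $C_{\pi^*}>0$ are given, with $\mathbb E_\pi[A_{\pi^*}]\le C_{\pi^*}\mathbb E_\pi[\tilde c]$ at every state and for every $\pi\in\Pi$. The imitation loss on the states visited by $\pi'$ is $l_{\pi'}(\pi)=\mathbb E_{d_{\pi'}}\mathbb E_\pi[\tilde c]$.

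Along a trajectory of $\pi$, the sum $\sum_t\gamma^t\big(c(s_t,a_t)+\gamma V_{\pi^*}(s_{t+1})-V_{\pi^*}(s_t)\big)$ telescopes. Taking its expectation gives the identity of Kakade and Langford (2002), and hence
$$J(\pi)-J(\pi^*)=\frac{\mathbb E_{d_\pi}\mathbb E_\pi[A_{\pi^*}]}{1-\gamma}\le\frac{C_{\pi^*}}{1-\gamma}\,l_\pi(\pi).\tag{1}$$

The approximation error of the class is
$$\epsilon=\epsilon^w_{\rm class}=\sup_{\{w_i\},\{\pi_i\}}\ \inf_{\pi\in\Pi}\frac{\sum_i w_i\,l_{\pi_i}(\pi)}{\sum_i w_i},\tag{2}$$
where the supremum is over finite sequences of positive weights and of policies in $\Pi$. The original theorem leaves the length of these sequences unspecified. We allow every length, as Cheng et al. (2019, Definition 1) do explicitly.

## 3 FIRST-ORDER RL AND IL

### 3.1 MIRROR DESCENT

Let $\mathcal R$ be a family of differentiable convex functions on $\Theta$, with Bregman divergences
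$$D_R(y\|x)=R(y)-R(x)-\langle\nabla R(x),y-x\rangle.$$
We call $R$ $\alpha$-strongly convex if $D_R(y\|x)\ge\frac\alpha2\|y-x\|^2$ on $\Theta$. Given $R_n\in\mathcal R$, a step size $\eta_n>0$ and a direction $g_n$, the update is
$$\theta_{n+1}=P_n(g_n),\qquad P_n(g)=\arg\min_{\theta\in\Theta}\ \langle g,\theta\rangle+\frac1{\eta_n}D_{R_n}(\theta\|\theta_n).\tag{3}$$
Put $D_{\mathcal R}=\sup_{R\in\mathcal R}\sup_{x,y\in\Theta}D_R(y\|x)$. We take $D_{\mathcal R}$ and $\epsilon$ to be finite, since both theorems are otherwise vacuous.

### 3.2 FIRST-ORDER ORACLES

Below, "unbiased" means unbiased conditionally on the past. *Policy gradient steps* satisfy the following conditions.

- **(P1)** $J$ is $\beta$-smooth, $R_n$ is $\alpha_n$-strongly convex, and $\eta_n\le2\alpha_n/\beta$.
- **(P2)** $g_n$ is an unbiased estimate of $\nabla J(\pi_n)$, where the past includes $R_n$ and $\eta_n$.

*Imitation steps* use the loss $l_n=l_{\pi_n}$ and satisfy the following conditions.

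- **(I1)** For all $x,y\in\Theta$, $\ l_n(y)\ge l_n(x)+\langle\nabla l_n(x),y-x\rangle+\sigma D_{R_n}(y\|x)$.
- **(I2)** $g_n$ is an unbiased estimate of $\nabla l_n(\pi_n)$, and $\mathbb E\|g_n\|_*^2\le G^2$.
- **(I3)** $R_n$ is $1$-strongly convex and $D_{R_{n+1}}\le D_{R_n}$. The latter holds, for example, for a fixed regularizer.

Condition (I2) relaxes the original almost-sure bound on $g_n$. Condition (I3) is not printed in the original theorem, but its proof uses both parts. Lemma 3 of Cheng et al. (2018) has the constant for modulus $1$; for modulus $\alpha$, rescaling the norm replaces $G^2$ by $G^2/\alpha$. Their Lemma 4 cancels $D_{R_{n+1}}$ against $D_{R_n}$, and Section 7 shows that the theorem fails for unrestricted $R_n$. Likewise, their proof reads unbiasedness as in (P2) when it discards a cross term.

## 4 THEORETICAL COMPARISON

Each oracle is described by an inequality for a single step. Appendix A contains the proofs.

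### 4.1 POLICY GRADIENTS

Define the noise, the gradient surrogate and the descent coefficient by
$$e_n=g_n-\nabla J(\pi_n),\qquad \hat\nabla J(\pi_n)=\frac{\theta_n-P_n(\nabla J(\pi_n))}{\eta_n},\qquad \kappa_n=\alpha_n\eta_n-\frac{\beta\eta_n^2}{2}.$$

**Proposition 1.** *Under (P1),*
$$J(\pi_{n+1})\le J(\pi_n)+\frac{2\eta_n}{\alpha_n}\|e_n\|_*^2-\frac{\kappa_n}{2}\|\hat\nabla J(\pi_n)\|^2+\eta_n\langle e_n,\hat\nabla J(\pi_n)\rangle.$$

Under (P2), the last term has mean zero. A policy gradient step therefore lowers the expected cost when the noise is small relative to the surrogate.

### 4.2 IMITATION GRADIENTS

**Proposition 2.** *Under (I1)–(I3), with deterministic step sizes, there are numbers $b_n\in[0,D_{\mathcal R}]$ such that, for every $n$,*
$$\mathbb E[l_n(\pi_n)]-\epsilon\le\frac{b_n-b_{n+1}}{\eta_n}-\sigma b_n+\frac{\eta_nG^2}{2}.$$

Here $b_n$ is the expected divergence between the learner and one nonrandom policy whose loss is at most $\epsilon$ in every round. An imitation step need not lower the cost, but a large excess loss forces progress toward that policy.

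## 5 IMITATE-THEN-REINFORCE

### 5.1 ALGORITHM

Fix $d\ge0$, integers $N_m\ge1$ and $N_M\ge2N_m$, and $0<\hat\sigma\le\sigma$. Put
$$W_n=\sum_{k=1}^nk^d,\qquad W_0=0,\qquad S=\sum_{n=N_m}^{N_M}n^d.$$
LOKI first draws $K\in\{N_m,\dots,N_M\}$ with $P(K=n)=n^d/S$, independently of the oracle noise.

**Imitation Phase.** Starting from $\pi_1$, it takes imitation steps with $\eta_n=n^d/(\hat\sigma W_n)$ until it reaches $\pi_K$.

**Reinforcement Phase.** From $\pi_K$, it takes policy gradient steps until it reaches $\pi_N$, where $N\ge N_M$. We label each step by the iterate it leaves, so these $N-K$ steps are $K,\dots,N-1$. Cheng et al. (2018) label them $K+1,\dots,N$.

### 5.2 ANALYSIS

We first bound the cost at the switch and then the final cost. Appendix B contains the proofs.

**Theorem 1.** *Under (I1)–(I3), $\ \mathbb E[J(\pi_K)]\le J(\pi^*)+\Delta$, where*
$$\Delta=\frac{C_{\pi^*}}{1-\gamma}\left(\epsilon^w_{\rm class}+2^{-d}\hat\sigma D_{\mathcal R}+\frac{G^2C_{N_M}}{\hat\sigma N_M}\right),\qquad C_{N_M}=\begin{cases}\frac{d+1}{2}(1+\log N_M),&0\le d<1,\\[2pt] d+1,&d\ge1.\end{cases}$$

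The original constants are $1+\log N_M$ for $d=0$ and $\frac{8d}{3}e^{d/N_M}$ for $d\ge1$. Ours are smaller in both cases, so Theorem 1 implies the original bound. It also covers $0<d<1$, for which no constant was given.

**Theorem 2.** *If, in addition, the reinforcement phase satisfies (P1) and (P2), then*
$$\mathbb E[J(\pi_N)]\le J(\pi^*)+\Delta+\mathbb E\sum_{n=K}^{N-1}\frac{2\eta_n}{\alpha_n}\|\nabla J(\pi_n)-g_n\|_*^2+\frac12\,\mathbb E\sum_{n=K}^{N-1}\Big(-\alpha_n\eta_n+\frac{\beta\eta_n^2}{2}\Big)\|\hat\nabla J(\pi_n)\|^2.$$

Apart from $\Delta$, this has the form of the bound for $N-K$ policy gradient steps started at the expert.

## 6 RELATED WORK

The closest argument is that of Cheng et al. (2018), which is the only earlier proof of these theorems that we know. Table 1 lists the differences. The first row also closes a gap. A minimizer chosen in hindsight depends on the sampled gradients, so unbiasedness does not make its inner product with the noise vanish in expectation. With a nonrandom comparison policy, this issue does not arise.

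**Table 1: Comparison of the Two Proofs**

| Step | Cheng et al. (2018) | This paper |
|---|---|---|
| Comparison policy | best in hindsight, via weighted regret | one fixed policy |
| Factor $2^{-d}$ | two power-sum bounds and a chain of ratio estimates | $2k\le N_m+k$ |
| Constant $C_{N_M}$ | three power-sum bounds and a further chain of estimates | one integral and monotonicity |
| Prox-map | optimality condition and smoothness of the Legendre conjugate | optimality condition alone |

The telescoping sum is common to both proofs and is standard. It appears with uniform weights in Hazan et al. (2007) and with linear weights in Lacoste-Julien et al. (2012). Nedić and Lee (2014) study weighted averaging for mirror descent. For a fixed objective in Euclidean space, Grimmer and Li (2023) allow general weights and bound the error by a weighted mean of the step sizes, as in (7) below. Polynomial weights are also analyzed, for different algorithms, by Cheng et al. (2019) and Guo et al. (2020). Their bounds retain a factor $e^{d/N}$ or $(1+1/N)^d$, which we avoid by using Chebyshev's sum inequality.

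The other ingredients are classical too, and we prove each where it is used. Lemma 1 is the three-point inequality of Chen and Teboulle (1993). Lemma 2 is an instance of the convex minimax theorem (Bohnenblust et al., 1950; Fan, 1953), obtained by the familiar quadratic penalty method. Its conclusion is immediate when the expert belongs to $\Pi$ and has zero loss, a case discussed by Yan et al. (2021). Proposition 1 follows the descent calculation of Ghadimi et al. (2016), as adapted by Cheng et al. (2018), with both prox-map estimates read from one inequality. Our contribution is the shorter route through the fixed comparison policy and the two weight comparisons, together with the example below.

## 7 A COUNTEREXAMPLE

We show that the condition $D_{R_{n+1}}\le D_{R_n}$ cannot simply be deleted, even with exact gradients and the original, larger constant.

**Task.** Let the states, the actions and $\Theta$ all be the Euclidean unit disc, and let $x^\perp$ denote $x$ rotated by a right angle. Take
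$$s_0=0,\qquad s_{t+1}=a_t,\qquad\gamma=\tfrac12,\qquad c(s,a)=\tfrac12\|a\|^2+4\langle s^\perp,a\rangle.$$
Policy $\theta$ always plays $\theta$, so $J(\theta)=\|\theta\|^2$. The expert always plays $0$, so $V_{\pi^*}=0$ and $A_{\pi^*}=c$. Choose $\tilde c=c$ and $C_{\pi^*}=1$. Then
$$l_n(\theta)=\tfrac12\|\theta\|^2+2\langle\theta_n^\perp,\theta\rangle,\qquad g_n=\theta_n+2\theta_n^\perp.$$
Every loss vanishes at $0$, so $\epsilon\le0$.

**Regularizers.** Start on the unit circle and use $R_n(\theta)=\frac12\|\theta\|^2+\frac12\langle\theta_n+\theta_n^\perp,\theta\rangle^2$. When $\|\theta_n\|=1$, its Hessian has eigenvalues $1$ and $3$ and maps $\theta_n^\perp$ to $g_n$. The unconstrained minimizer in (3) is thus $\theta_n-\eta_n\theta_n^\perp$, which lies outside the disc. Hence $\|\theta_{n+1}\|=1$, and by induction $J(\pi_K)-J(\pi^*)=1$.

**Result.** All the other hypotheses hold, with $\hat\sigma=\sigma=\frac13$, $G^2=5$ and $D_{\mathcal R}=6$. For $d=3$ and $N_M=1000$, the original formula gives
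$$\Delta\le2\big(\tfrac14+0.12\,e^{0.003}\big)<\tfrac34<1.$$

## 8 CONCLUSION

The guarantee for LOKI follows from two one-step inequalities and the monotonicity of the switching weights. The argument improves the constants and covers every $d\ge0$. It needs only a second moment of the imitation gradients, and it shows where a changing regularizer must be controlled.

## A Proof of Section 4

We use the first-order condition: a minimizer $y$ of a differentiable function $f$ on $\Theta$ satisfies $\langle\nabla f(y),z-y\rangle\ge0$ for all $z\in\Theta$. For convex $f$, the converse also holds.

**Lemma 1.** *Write $D=D_{R_n}$ and $y=P_n(g)$. For every $z\in\Theta$,*
$$\eta_n\langle g,y-z\rangle\le D(z\|\theta_n)-D(z\|y)-D(y\|\theta_n).$$

*Proof.* The right side expands to $\langle\nabla R_n(y)-\nabla R_n(\theta_n),z-y\rangle$, so this is the first-order condition for (3). ∎

### A.1 Proof of Proposition 1

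Drop the index $n$ where possible, and put $h=\nabla J(\pi_n)$ and $T(v)=(\theta_n-P_n(v))/\eta$. Apply Lemma 1 to $g$ with $z=P_n(v)$, and to $v$ with $z=P_n(g)$. Adding the two inequalities and using strong convexity gives
$$\alpha\|T(g)-T(v)\|^2\le\langle g-v,\,T(g)-T(v)\rangle.\tag{4}$$
Since $T(0)=0$, the choice $v=0$ gives $\langle g,T(g)\rangle\ge\alpha\|T(g)\|^2$. The choice $v=h$ gives $\|T(g)-T(h)\|\le\|e\|_*/\alpha$, and hence also $\|T(g)\|^2\ge\frac12\|T(h)\|^2-\|e\|_*^2/\alpha^2$. By smoothness and $\kappa\ge0$,
$$\begin{aligned}
J(\pi_{n+1})-J(\pi_n)&\le-\eta\langle g-e,T(g)\rangle+\tfrac{\beta\eta^2}{2}\|T(g)\|^2\\
&\le-\kappa\|T(g)\|^2+\eta\langle e,T(g)\rangle\\
&\le-\tfrac\kappa2\|T(h)\|^2+\Big(\frac{\kappa}{\alpha^2}+\frac\eta\alpha\Big)\|e\|_*^2+\eta\langle e,T(h)\rangle.
\end{aligned}$$
Finally, $\kappa\le\alpha\eta$ and $T(h)=\hat\nabla J(\pi_n)$. ∎

### A.2 Proof of Proposition 2

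The closed set $\Theta$ is compact, because $\frac12\|x-y\|^2\le D_{\mathcal R}$ on it. Let $\mathcal L$ consist of those losses $l_\pi$, $\pi\in\Pi$, that are convex and differentiable. This family is nonrandom, and by (I1) it contains every $l_n$.

**Lemma 2.** *Some $u\in\Theta$ satisfies $f(u)\le\epsilon$ for all $f\in\mathcal L$.*

*Proof.* By compactness, it suffices to treat finitely many $f_1,\dots,f_k\in\mathcal L$. Let $u$ minimize $\frac12\sum_i(f_i-\epsilon)_+^2$, and put $w_i=(f_i(u)-\epsilon)_+$. The convex function $\sum_iw_if_i$ has the same gradient at $u$, so $u$ minimizes it too. By (2),
$$\sum_iw_i^2=\sum_iw_i\big(f_i(u)-\epsilon\big)\le0.$$
Thus every $w_i$ is zero. ∎

Fix this $u$, and put $D_n=D_{R_n}(u\|\theta_n)$ and $b_n=\mathbb E[D_n]$. Condition (I1) and $l_n(u)\le\epsilon$ give
$$l_n(\pi_n)-\epsilon+\sigma D_n\le\langle\nabla l_n(\pi_n),\theta_n-u\rangle.\tag{5}$$
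Lemma 1 with $z=u$ and condition (I3) give
$$\begin{aligned}
\langle g_n,\theta_n-u\rangle&\le\frac{D_n-D_{n+1}}{\eta_n}+\langle g_n,\theta_n-\theta_{n+1}\rangle-\frac{\|\theta_n-\theta_{n+1}\|^2}{2\eta_n}\\
&\le\frac{D_n-D_{n+1}}{\eta_n}+\frac{\eta_n}{2}\|g_n\|_*^2.
\end{aligned}\tag{6}$$
Since $u$ is nonrandom, (I2) shows that the right side of (5) and the left side of (6) have the same expectation. Taking expectations proves the proposition. ∎

## B Proof of Section 5

### B.1 Proof of Theorem 1

Since $K$ is independent of the noise, we may run $N_M$ imitation steps, set $R_{N_M+1}=R_{N_M}$, and select $\pi_K$ afterwards. Multiply Proposition 2 by $n^d$. Using $n^d/\eta_n=\hat\sigma W_n$ and $\hat\sigma\le\sigma$, we obtain
$$n^d\big(\mathbb E[l_n(\pi_n)]-\epsilon\big)\le\hat\sigma\big(W_{n-1}b_n-W_nb_{n+1}\big)+\tfrac12G^2n^d\eta_n.$$
Sum over $N_m\le n\le N_M$ and divide by $S$:
$$\mathbb E[l_K(\pi_K)]\le\epsilon+\hat\sigma D_{\mathcal R}\frac{W_{N_m-1}}{S}+\frac{G^2}{2}\,\mathbb E[\eta_K].\tag{7}$$

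For the middle term, $N_M\ge2N_m$ gives
$$2^dW_{N_m-1}=\sum_{k=1}^{N_m-1}(2k)^d\le\sum_{k=1}^{N_m-1}(N_m+k)^d\le S.$$

For the last term, $W_n\ge\int_0^nx^d\,dx$ gives $\mathbb E[\eta_K]\le\frac{d+1}{\hat\sigma}\mathbb E[1/K]$. Now, nondecreasing weights raise the average of an increasing sequence and lower that of a decreasing one. This is Chebyshev's sum inequality, which follows by expanding $\sum_{i<j}(w_i-w_j)(x_i-x_j)$. On $\{1,\dots,N_M\}$, the weights $p_n=P(K=n)$ are nondecreasing, and so are the weights $p_n/n$ when $d\ge1$. Therefore
$$\mathbb E[1/K]\le\frac1{N_M}\sum_{n=1}^{N_M}\frac1n\le\frac{1+\log N_M}{N_M}\quad(d\ge0),\qquad\frac1{\mathbb E[1/K]}=\frac{\sum_n(p_n/n)\,n}{\sum_np_n/n}\ge\frac{N_M}{2}\quad(d\ge1).$$
In either case, the last term of (7) is at most $G^2C_{N_M}/(\hat\sigma N_M)$. Applying (1) to $\pi_K$ completes the proof. ∎

### B.2 Proof of Theorem 2

Sum Proposition 1 over $K\le n<N$ and take expectations. Since $K$ is drawn first, (P2) shows that each term $\mathbf 1_{\{K\le n\}}\,\eta_n\langle e_n,\hat\nabla J(\pi_n)\rangle$ has mean zero. Theorem 1 bounds the initial term $\mathbb E[J(\pi_K)]$. ∎
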